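# A short convergence proof for step-function approximations in constrained minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Craven's convergence theorem for step-function approximation of a continuous programming problem is false if read literally. Its published proof concerns a modified discrete problem, with a shifted constraint and a quadratic term centred at the given minimum. A short proof of convergence is given for that problem, on any Hilbert space of functions where the approximation is uniform on bounded sets. Examples show that neither modification, nor completeness, can be omitted. With continuously differentiable data, Robinson's condition and linear growth, the given minimum eventually solves the modified problem exactly, which is stronger than the stated rate $1/n$. Under these hypotheses the unmodified problem also has nearby minima, with error at most a constant times the step-function approximation error of the given minimum.

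## 1. Introduction

A minimum over a space of functions is commonly computed by replacing the unknown function by a step-function on $n$ subintervals. Do the computed minima approach the true one, and how fast? The main theorem of Craven [5, Theorem 1] asserts convergence when the objective and constraint are approximated uniformly on bounded sets. It also asserts an error bound $\kappa/n$ under differentiability, Robinson's stability condition and linear growth.

A simple example shows that the statement needs care. Minimize the zero function over the multiples of $t$, subject to $-(x(t)-t)^2\ge 0$ on $[0,1]$. The approximation is uniform on bounded sets, and $x(t)=t$ is the minimum, but no step-function is feasible. So the literal statement cannot be proved. However, Craven deduces it from his Lemmas 3 and 4, in which the constraint is shifted to keep the given minimum $a$ feasible, and $\gamma\|x-a\|^2$ is added to the objective.

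Theorem 1 below proves both assertions for that modified problem, on a complete space, with differentiability taken as continuous differentiability. Theorem 2 gives the valid form of the error bound for the unmodified problem, under the same smoothness, stability and growth hypotheses. Section 6 has further counterexamples to the literal reading.

The argument in [5] uses four lemmas to compare the perturbed and unperturbed feasible sets on balls and spheres, and to keep the minimum off a sphere. Here no sets are compared. A discrete minimum is compared with the single point $a$, which gives one pair of inequalities. Convergence follows because the uniform approximation hypothesis already makes the data weakly continuous. The rate follows by substituting the same inequalities into an exact penalty estimate.

The ingredients are known. Minimizing on a ball with a quadratic term is a device of Barbu [2] and Mordukhovich [8]; for persistence of local minima see Robinson [11]. The exact penalty argument is Clarke's [4] (see also [7, Section 8.2.2]). That a sharp minimum is unmoved by small perturbations is Polyak's superstability [9], [13]. More general quantitative stability theories are found in [1], [3], [6], [12], but are not needed. Beyond elementary functional analysis, the only result used is Robinson's error bound [10], which [5] also uses. It enters only the rate estimates, and is proved directly below for the nonnegative cone of $L^\infty$.

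## 2. The approximating problems

Let $I=[0,1]$, and let $n$ run through the powers of 2. Let $P_nx$ be the step-function obtained by averaging $x$ on each of $n$ equal subintervals; this is the truncated Fourier–Walsh series. Consider the problem

$$\text{Minimize}_{x\in S}\ f(x)\quad\text{subject to}\quad p(x)\in K. \tag{CP}$$

In continuous programming, $f(x)=\int_I h(x(t),t)\,dt$, $p(x)(t)=k(x(t),t)$, and $K$ is a cone of nonnegative functions. Only the following structure is needed.

* $X$ is $L^2(I)$, or another normed space (such as $L^\infty(I)$) that contains the step-functions and is continuously embedded in $L^2(I)$.
* $K$ is a closed convex cone in a Banach space $Y$, and $f:X\to\mathbf R$ and $p:X\to Y$ are continuous.
* $S$ is a Hilbert space, with norm $\|\cdot\|$, continuously embedded in $X$. This includes the closed subspaces of $L^2(I)$ and the weighted spaces of [5, Section 4].

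Let $a$ be a local minimum of (CP), not necessarily strict. Fix a ball $B=\{x\in S:\|x-a\|\le r\}$ on whose feasible points $f\ge f(a)$. Write

$$f_n=f\circ P_n,\qquad p_n=p\circ P_n,\qquad E_n=(f_n-f,\ p_n-p),$$

and give $\mathbf R\times Y$ the maximum norm. The uniform approximation hypothesis of [5], understood to hold for all large $n$, gives

**(U)** $\ \epsilon_n:=\sup_{x\in B}\|E_n(x)\|\to0$.

The unmodified discrete problem is

$$\text{Minimize}_{x\in S}\ f_n(x)\quad\text{subject to}\quad p_n(x)\in K. \tag{CP$_n$}$$

The problem treated by Lemmas 3 and 4 of [5] is

$$\text{Minimize}_{x\in S}\ f_n(x)+\gamma\|x-a\|^2\quad\text{subject to}\quad p_n(x)-p_n(a)+p(a)\in K. \tag{Q$_n$}$$

Set $D_n(x)=\|E_n(x)-E_n(a)\|$, so that $D_n\le2\epsilon_n$ on $B$. Directly from the definitions, every $x$ feasible for $(\mathrm Q_n)$ satisfies

$$f(x)-f(a)\le f_n(x)-f_n(a)+D_n(x),\qquad d(p(x),K)\le D_n(x). \tag{1}$$

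**LEMMA 1.** *Assume (U). If $x_j\to z$ weakly in $B$, then $f(x_j)\to f(z)$, and $p(x_j)\to p(z)$ in norm. For each $\gamma\ge0$, the problem $(\mathrm Q_n)$ restricted to $B$ attains its minimum.*

PROOF. Since $P_n$ is bounded and has finite rank, $f_n$ and $p_n$ have the stated continuity property. Hence so do their uniform limits $f$ and $p$. The feasible points of $(\mathrm Q_n)$ in $B$ thus form a weakly sequentially compact set. It contains $a$, and the objective is weakly sequentially lower semicontinuous on it. ∎

## 3. Linear growth

The rate of convergence involves the following hypotheses.

**(R)** The restriction of $p$ to $S$ is $C^1$ near $a$, and $0\in\operatorname{int}[p(a)+p'(a)S-K]$.

**(G)** The restriction of $f$ to $S$ is Lipschitz near $a$, with constant $L$. For some $c>0$, $f(x)-f(a)\ge c\|x-a\|$ for all feasible $x\in S$ near $a$.

**(D)** The maps $f$ and $p$ are $C^1$ on an open neighbourhood $N$ of $a$ in $X$, and $P_nx\to x$ in $X$ for each $x\in S$.

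The last clause of (D) is automatic if $X=L^2(I)$, or if $X=L^\infty(I)$ and $S\subset C(I)$.

Robinson's theorem ([10, Theorem 1]; see also [3, Theorem 2.87]) is used in this form. *Assume (R), and let $U\subset S$ be an open ball about $a$ on which $p$ is $C^1$. There are $\mu,\eta>0$ such that, whenever $g:U\to Y$ is $C^1$ with $\sup_U(\|g-p\|+\|g'-p'\|)\le\eta$, and $\|x-a\|\le\eta$, some $z\in U$ satisfies*

$$g(z)\in K,\qquad\|z-x\|\le\mu\,d(g(x),K). \tag{2}$$

**LEMMA 2.** *Assume (R) and (G). There is $M>0$ such that, for all $x\in S$ near $a$,*

$$c\|x-a\|\le f(x)-f(a)+M\,d(p(x),K). \tag{3}$$

PROOF. Take $z$ from (2), with $g=p$. Then $z\to a$ as $x\to a$, so (G) gives

$$c\|x-a\|\le f(z)-f(a)+c\|z-x\|\le f(x)-f(a)+(L+c)\|z-x\|.$$

Put $M=(L+c)\mu$. ∎

REMARK. If $K$ is the cone of all nonnegative functions in $Y=L^\infty(I)$, then (2) is elementary. By (R), there are $v\in S$ and $\sigma>0$ with $p(a)+p'(a)v\ge2\sigma$. Put $\delta=d(g(x),K)$ and $s=\delta/\sigma$. If $\eta$ is small, then so is $s$, and

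$$g(x+sv)=(1-s)g(x)+s\Big[g(x)+\int_0^1g'(x+\tau sv)v\,d\tau\Big]\ge-\delta+s\sigma=0.$$

So $z=x+sv$ serves.

## 4. Convergence of the minima

When (R) and (G) are assumed, reduce $r$ so that (3) holds on $B$. When (D) is assumed, arrange also that $B\subset N$.

**THEOREM 1.** *In the setting of Section 2, assume (U) and let $\gamma>0$. Let $\bar x_n$ be any minimum of $(\mathrm Q_n)$ restricted to $B$.*

*(a) Then $\bar x_n\to a$ in $S$, and $P_n\bar x_n\to a$ in $L^2(I)$. For large $n$, $\bar x_n$ is a local minimum of $(\mathrm Q_n)$.*

*(b) If (R) and (G) hold, then $\|\bar x_n-a\|\le\kappa\epsilon_n$ for some constant $\kappa$.*

*(c) If (R), (G) and (D) hold, then $\bar x_n=a$ for all large $n$. In particular, $\|\bar x_n-a\|\le\kappa/n$ for some constant $\kappa$.*

*Parts (b) and (c) hold also for $\gamma=0$.*

PROOF. Since $a$ is feasible for $(\mathrm Q_n)$,

$$f_n(\bar x_n)-f_n(a)\le-\gamma\|\bar x_n-a\|^2\le 0.$$

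(a) By (1),

$$\gamma\|\bar x_n-a\|^2\le f(a)-f(\bar x_n)+2\epsilon_n,\qquad d(p(\bar x_n),K)\le2\epsilon_n. \tag{4}$$

Every subsequence of $\{\bar x_n\}$ has a further subsequence converging weakly to some $z\in B$. By Lemma 1 and the second inequality, $p(z)\in K$. Along this subsequence, the right side of the first inequality tends to $f(a)-f(z)\le0$. Hence $\bar x_n\to a$. So $\bar x_n$ is eventually interior to $B$, and is then a local minimum. Also

$$\|P_n\bar x_n-a\|_{L^2}\le\|\bar x_n-a\|_{L^2}+\|P_na-a\|_{L^2}\to0.$$

(b) Put $\lambda=(1+M)/c$, and substitute (1) into (3). Every $x\in B$ that is feasible for $(\mathrm Q_n)$ and has $f_n(x)\le f_n(a)$ then satisfies

$$\|x-a\|\le\lambda D_n(x)\le2\lambda\epsilon_n. \tag{5}$$

This applies to $x=\bar x_n$.

(c) If $v\in S$, $\|v\|=r$ and $P_nv=0$, then (5) applies to $x=a+v$ and gives $r\le2\lambda\epsilon_n$. So $P_n$ is injective on $S$ for large $n$, and $S$ is finite-dimensional. Consequently $B$ is compact, and $P_n$ tends in operator norm to the inclusion $J:S\to X$. With $H=(f,p)$, continuity of $H'$ now gives

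$$\eta_n:=\sup_{x\in B}\|E_n'(x)\|=\sup_{x\in B}\|H'(P_nx)P_n-H'(x)J\|\to0. \tag{6}$$

Thus $D_n(x)\le\eta_n\|x-a\|$ on $B$, and (5) forces $\bar x_n=a$ once $\lambda\eta_n<1$. ∎

REMARKS.

1. Lemma 4 of [5] assumes that the data are Lipschitz in the parameter $q=1/n$. Then $\epsilon_n=O(1/n)$, and (b) already gives the rate $\kappa/n$. Part (c) needs no rate in (U). If (G) is weakened to quadratic growth, the proof of Lemma 2 gives (3) with $\|x-a\|^2$ on the left, since the squared norm is Lipschitz on bounded sets. The bound in (b) becomes $\kappa\epsilon_n^{1/2}$.

2. If $S$ is finite-dimensional and $a$ is the only minimum of (CP) in $B$, then (a) holds with $\gamma=0$. Indeed (4) gives $f(z)\le f(a)$, so $z=a$.

3. The first step of (c) uses only (U), (R) and (G). These hypotheses of [5] therefore confine the linear rate assertion to finite-dimensional $S$. Part (a) has no such restriction.

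4. The integral form of $f$ and the pointwise form of $p$ were not used. So the theorem applies also to an optimal control problem, with $f$ the cost as a function of the control, whenever its hypotheses hold.

## 5. The unmodified problem

The problem $(\mathrm Q_n)$ involves the unknown point $a$. Under the hypotheses of Theorem 1(c), both modifications can be removed, at the cost of a different error bound.

**THEOREM 2.** *In the setting of Section 2, assume (U), (R), (G) and (D). There is a constant $\kappa$ such that, for large $n$, $(\mathrm{CP}_n)$ has a local minimum $\hat x_n$ with*

$$\|\hat x_n-a\|+\|P_n\hat x_n-a\|_X\le\kappa\|P_na-a\|_X.$$

PROOF. By (D), $\delta_n:=\|E_n(a)\|=O(\|P_na-a\|_X)$. By (6),

$$\|E_n(x)\|\le\delta_n+\eta_n\|x-a\|\qquad(x\in B).$$

By (U) and (6), the bound (2) applies for large $n$ with $g=p_n$, $x=a$ and $U$ the interior of $B$. It gives a point $z_n\in B$, feasible for $(\mathrm{CP}_n)$, with $\|z_n-a\|\le\mu\delta_n$.

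Let $\hat x_n$ minimize $f_n$ over the feasible points of $(\mathrm{CP}_n)$ in the compact ball $B$. Then $f_n(\hat x_n)\le f_n(z_n)\le f(a)+O(\delta_n)$. Hence, by (3),

$$c\|\hat x_n-a\|\le f_n(\hat x_n)-f(a)+(1+M)\|E_n(\hat x_n)\|\le O(\delta_n)+(1+M)\eta_n\|\hat x_n-a\|.$$

So $\|\hat x_n-a\|=O(\delta_n)$, and $\hat x_n$ is eventually interior to $B$. The bound for $P_n\hat x_n-a=P_n(\hat x_n-a)+(P_na-a)$ follows, since the operators $P_n:S\to X$ are uniformly bounded. ∎

REMARK. In $X=L^2(I)$ or $L^\infty(I)$, $P_n$ is a projection of norm one. So $\|P_na-a\|_X$ is at most twice the distance from $a$ to the step-functions on the $n$ subintervals. Under the hypotheses of Theorem 2, the step-functions $P_n\hat x_n$ therefore converge in $X$ at rate $1/n$ exactly when $a$ can be approximated at that rate. This holds, for example, if $a$ is Lipschitz.

## 6. Counterexamples

In these examples, $K$ is the cone of all nonnegative functions in $Y$, and $S$ has the $L^2$ norm. The example of Section 1, with $X=Y=L^\infty(I)$, shows that the shift of the constraint is needed in Theorem 1(a).

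**The quadratic term is needed, even at a strict minimum.** Take $X=Y=L^2(I)$, $h(x,t)=-x$ and $k(x,t)=tx$. For $j\ge2$, let $u_j$ equal $3$ on the left half of $[2^{-j},2^{1-j})$, $-1$ on its right half, and $0$ elsewhere. Let $S$ be the closed span of the $u_j$. The only feasible point is $a=0$, so the shift vanishes.

Let $n=2^m$. Since $P_nu_j=u_j$ for $j<m$, the function $x-P_nx$ is supported in $[0,2/n]$ for each $x\in S$. Hence $\|p_n(x)-p(x)\|\le2\|x\|/n$. Also $f_n=f$, so (U) holds.

For $j\ge m$, however, $P_nu_j\ge0$ and $f_n(u_j)=-2^{-j}<0$. Adding a positive multiple of $u_j$ to a feasible point of $(\mathrm{CP}_n)$ preserves feasibility and lowers the objective. So $(\mathrm{CP}_n)$ has no local minimum. Its feasible set contains a ray, while that of (CP) is a point. Thus the comparison of feasible sets in [5, Lemmas 1 and 2] also fails in infinite dimensions.

**Completeness is needed.** Keep these data, put $v=\mathbf 1_{[1/2,1]}$, and let $S$ be the algebraic span of the functions $v+u_j$. Again (U) holds, and $a=0$ is the only feasible point.

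For $\gamma>0$, the problem $(\mathrm Q_n)$ is convex. The points $(v+u_j)/(2\gamma)$ with $j\ge m$ are feasible, and their objective values tend to $-1/(8\gamma)$ as $j\to\infty$. Any local minimum of $(\mathrm Q_n)$ thus has value at most $-1/(8\gamma)$, and such minima cannot tend to $0$.

**The rate $1/n$ can fail for the unmodified problem.** Take $X=Y=L^\infty(I)$, $h(x,t)=x$ and $k(x,t)=x-1$. Let $S$ be spanned by $w(t)=1+t^{1/4}$. The feasible set is $\{sw:s\ge1\}$, so $a=w$. The hypotheses (U), (G) and (D) are immediate, and (R) holds because $p(a)+p'(a)w=2w-1\ge1$.

The least value of $P_nw$ is $1+\frac45n^{-1/4}$. So the only local minimum of $(\mathrm{CP}_n)$ is $s_nw$, where $s_n=(1+\frac45n^{-1/4})^{-1}$. Comparing integrals, both $s_nw$ and the step-function $s_nP_nw$ have $L^2$ distance from $a$ at least

$$\tfrac95(1-s_n)\ge\tfrac45n^{-1/4}.$$
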